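\documentclass{article}
\usepackage[margin=1.5in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumerate}

\newcommand{\bz}{{\bf z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\title{Bi-Level Online Control without Smoothness:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Bernstein's dynamic regret bound for Online Gradient Control, in which a central controller steers several local controllers using inexact measurements. We analyze the gradient step at the measured setpoint, where it is exact, so that there is no gradient error to estimate. The proof needs neither Lipschitz continuity of the gradients nor a bound on the norm of the setpoints, and it gives smaller constants. As an application, the guarantee extends to nondifferentiable costs.
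\end{abstract}

\section{Introduction}
We study the bi-level control framework of Bernstein \cite{bernstein}. A \emph{central controller} issues setpoints, several \emph{local controllers} adjust them to their current constraints, and an inexact measurement of the outcome is fed back. Costs and constraints may change arbitrarily in time. The motivating example is the real-time dispatch of resources in a power grid. The main theorem of \cite{bernstein} bounds the \emph{dynamic regret} of the Online Gradient Control (OGC) algorithm in terms of the step size, the measurement error, and the variability of the comparator.

With exact measurements and a single fixed feasible set, OGC is the online gradient descent of Zinkevich \cite{zinkevich}, whose regret is bounded by telescoping a squared distance; see also \cite[Theorem 10.1]{hazan} and \cite[Theorem 1]{zhang}. The proof in \cite{bernstein}, the only one we know of the full theorem, regards the actual update as a perturbation of an ideal step taken from the implemented setpoint. It expands three squared norms: one for the motion of the comparator, one for the perturbation, and one for the ideal step. The first is estimated with a bound $B$ on the norm of the setpoints, and the second with a Lipschitz constant $\lambda$ of the gradients. Both kinds of constants persist in the primal-dual extension \cite{bds}. The analyses of inexact online proximal methods in \cite{ajalloeian,choi} also rely on Lipschitz gradients, and in addition restrict the step size.

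This paper shows that the ideal step is unnecessary. We apply the law of cosines once, to the triangle formed by the comparator and the two ends of the step that is actually taken. The measurement error then affects one side of this triangle, the motion of the comparator affects another, and each is handled by the triangle inequality. No two gradients are ever compared. The result is the bound of \cite{bernstein} with $\lambda$ and $B$ replaced by zero.

The ingredients are known. The telescoping scheme is that of \cite{zinkevich}. Using convexity at the point where the gradient was evaluated is familiar from perturbed iterate analysis \cite{mania}, and static subgradient methods are known to tolerate bounded errors \cite{zaslavski}. Triangle inequalities are the usual way to treat a moving target, both in tracking bounds \cite[Lemma 1]{ajalloeian} and in regret bounds on a fixed set (e.g., \cite[Proposition E.5]{pineci}). Our contribution is to arrange these so that the closed-loop theorem needs no analysis of a perturbed gradient.

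Section \ref{sec:frame} recalls the framework, and Section \ref{sec:ogc} contains the theorem and its proof. Section \ref{sec:app} treats nonsmooth costs, and Section \ref{sec:conc} concludes.

\section{Bi-Level Control Framework} \label{sec:frame}
We keep the notation of \cite{bernstein}. At time $n = 1, 2, \ldots$, each local controller (LC) $j \in \{1, \ldots, J\}$ has a nonempty compact convex feasible set $\cS_n(j)$ and a convex cost $C_n^{(j)}$. It receives a request $x_n(j)$, implements a setpoint $y_n(j) \in \cS_n(j)$, and reports its set and cost to the central controller (CC). The CC forms a nonempty compact convex set of system-wide feasible setpoints
\[
\cU_n \subseteq \cS_n := \cS_n(1) \times \cdots \times \cS_n(J) \subseteq \reals^m
\]
and a convex objective $F_n(x) = \sum_{j} w_j C_n^{(j)}(x(j)) + G_n(x)$, where the $w_j$ are weights and $G_n$ is a system-wide cost. From these and a measurement $\hat{y}_n$ of $y_n$, it chooses the next request $x_{n+1} \in \cU_n$.

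All norms are Euclidean, and $\cP_K$ is the projection onto a nonempty closed convex set $K$. We use the standard fact that
\begin{equation} \label{eqn:proj}
\|\cP_K(u) - z\| \leq \|u - z\| \qquad \text{for all } u \in \reals^m,\ z \in K.
\end{equation}

\section{Online Gradient Control} \label{sec:ogc}
Given a step size $\alpha > 0$ and any first request $x_1$, the OGC algorithm alternates two updates.
\begin{enumerate}[(i)]
\item The CC takes a projected gradient step from the measurement:
\begin{equation} \label{eqn:cc}
x_{n+1} = \cP_{\cU_n}\bigl(\hat{y}_n - \alpha \nabla F_n(\hat{y}_n)\bigr).
\end{equation}
\item Each LC projects its request onto its own feasible set. As $\cS_n$ is a product, this means
\begin{equation} \label{eqn:lc}
y_n = \cP_{\cS_n}(x_n).
\end{equation}
\end{enumerate}

The assumptions and definitions are those of \cite{bernstein}. The parts marked (b) are listed only so that the original bound can be stated.

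\begin{assumption} \label{asm:meas}
For every $n$, $\|y_n - \hat{y}_n\| \leq \varepsilon$.
\end{assumption}

\begin{assumption} \label{asm:grad}
For every $n$, the gradient $\nabla F_n$ is (a) bounded in norm by $F$, and (b) $\lambda$-Lipschitz.
\end{assumption}

\begin{assumption} \label{asm:sets}
For every $n$, (a) the diameter of $\cS_n$ is at most $D$, and (b) its points have norm at most $B$.
\end{assumption}

The algorithm and its regret evaluate $F_n$ or its gradient at $y_n$ and $\hat{y}_n$. Convexity and Assumption \ref{asm:grad} are therefore understood on a convex set containing these two points and $\cU_n$; see also Remark \ref{rem:domain}.

\begin{definition}[Admissible sequence]
A sequence $\bz = \{z_k\}_{k \geq 1}$ is \emph{admissible} if $z_k \in \cU_k$ for all $k$.
\end{definition}

\begin{definition}[Dynamic regret and temporal variability]
For admissible $\bz$, put
\[
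r_n(\bz) := \sum_{k=1}^n \bigl(F_k(y_k) - F_k(z_k)\bigr), \qquad V_n(\bz) := \sum_{k=1}^n \|z_k - z_{k+1}\|.
\]
\end{definition}

The second half of the following statement is \cite[Theorem 1]{bernstein}.

\begin{thm} \label{thm:main}
Let $\alpha > 0$ and let $\bz$ be admissible. Under Assumptions \ref{asm:meas}, \ref{asm:grad}(a), and \ref{asm:sets}(a), for every $n$,
\begin{equation} \label{eqn:new}
\frac{r_n(\bz)}{n} \leq \frac{D^2}{2\alpha n} + \frac{(\alpha F + \varepsilon)^2 + 2D\varepsilon}{2\alpha} + \frac{D}{\alpha}\,\frac{V_n(\bz)}{n}.
\end{equation}
Consequently, under Assumptions \ref{asm:meas}--\ref{asm:sets},
\begin{equation} \label{eqn:old}
\limsup_{n \to \infty} \frac{r_n(\bz)}{n} \leq K_1 \alpha + \frac{K_2 (1 + \alpha\lambda)}{\alpha}\varepsilon + \frac{K_3}{\alpha} \limsup_{n \to \infty} \frac{V_n(\bz)}{n},
\end{equation}
with $K_1 = F^2/2$, $K_2 = D + \alpha F + (1 + \alpha\lambda)\varepsilon/2$, and $K_3 = D + B$. This includes the case of an optimal sequence, $z_k \in \argmin_{\cU_k} F_k$.
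\end{thm}

\begin{proof}
Write $g_k := \nabla F_k(\hat{y}_k)$ and
\[
d_k := \|y_k - z_k\|, \qquad b_k := \|\hat{y}_k - \alpha g_k - z_k\|, \qquad v_k := \|z_k - z_{k+1}\|.
\]
Since $y_k, z_k \in \cS_k$, we have $d_k \leq D$. Applying \eqref{eqn:proj} to \eqref{eqn:lc} with $z_{k+1} \in \cS_{k+1}$, and to \eqref{eqn:cc} with $z_k \in \cU_k$, gives $d_{k+1} \leq \|x_{k+1} - z_{k+1}\| \leq \|x_{k+1} - z_k\| + v_k \leq b_k + v_k$. Hence
\begin{equation} \label{eqn:side}
d_{k+1}^2 - b_k^2 \leq 2 d_{k+1} (d_{k+1} - b_k) \leq 2 D v_k,
\end{equation}
where the first inequality is $(d_{k+1} - b_k)^2 \geq 0$. Now $F_k(y_k) \leq F_k(\hat{y}_k) + F\varepsilon$ by Assumptions \ref{asm:meas} and \ref{asm:grad}(a). Using in turn convexity at $\hat{y}_k$, the law of cosines, the triangle inequality, and \eqref{eqn:side}, we get
\begin{align}
2\alpha \bigl(F_k(y_k) - F_k(z_k)\bigr)
&\leq 2\alpha F \varepsilon + 2\alpha \langle g_k, \hat{y}_k - z_k \rangle \nonumber \\
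&= 2\alpha F \varepsilon + \alpha^2 \|g_k\|^2 + \|\hat{y}_k - z_k\|^2 - b_k^2 \nonumber \\
&\leq 2\alpha F \varepsilon + \alpha^2 F^2 + (d_k + \varepsilon)^2 - b_k^2 \nonumber \\
&\leq (\alpha F + \varepsilon)^2 + 2D(\varepsilon + v_k) + d_k^2 - d_{k+1}^2. \label{eqn:step}
\end{align}
Summing over $k = 1, \ldots, n$ and dividing by $2\alpha n$ proves \eqref{eqn:new}.

Finally, with $\delta := (1 + \alpha\lambda)\varepsilon$, the first two terms on the right of \eqref{eqn:old} add up to $[(\alpha F + \delta)^2 + 2D\delta]/(2\alpha)$. As $\varepsilon \leq \delta$ and $D \leq K_3$, \eqref{eqn:new} implies \eqref{eqn:old}.
\end{proof}

\begin{rem}
The coefficient $D$ of $\varepsilon/\alpha$ in \eqref{eqn:new} cannot be lowered. Take $\cS_n = \cU_n = [0, D]$, $F_n(x) = Fx$, $x_1 = D$, $z_n = 0$, and $\hat{y}_n = y_n + \varepsilon$ with $\varepsilon = \alpha F$. Then $y_n = D$ for all $n$, so the average regret is $FD = D\varepsilon/\alpha$. The right side of \eqref{eqn:new} tends to $FD + 2\alpha F^2$, and $\alpha$ may be arbitrarily small.
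\end{rem}

\begin{rem} \label{rem:domain}
In \cite{bernstein}, Assumption \ref{asm:grad} is written for points of $\cU_n$ but applied at $y_n$ and $\hat{y}_n$, which may lie outside $\cU_n$. Precisely, that proof uses convexity and the gradient bound at $y_k$, and the Lipschitz bound for the pair $y_k, \hat{y}_k$. If only these facts are granted, our argument still applies after redefining $g_k := \nabla F_k(y_k)$ and $b_k := \|y_k - \alpha g_k - z_k\|$. This changes $b_k$ by at most $\delta$, so \eqref{eqn:side} holds with $v_k + \delta$ in place of $v_k$, and \eqref{eqn:step} becomes
\begin{align*}
2\alpha \bigl(F_k(y_k) - F_k(z_k)\bigr) &\leq 2\alpha \langle g_k, y_k - z_k \rangle = \alpha^2 \|g_k\|^2 + d_k^2 - b_k^2 \\
&\leq \alpha^2 F^2 + 2D(\delta + v_k) + d_k^2 - d_{k+1}^2.
\end{align*}
Summing gives \eqref{eqn:old}, with both $K_2$ and $K_3$ reduced to $D$.
\end{rem}

\section{Application to Real-Time Control with Nonsmooth Costs} \label{sec:app}
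In the grid example of \cite[Section 4.2]{bernstein}, the deviation of the substation power from its schedule is penalized quadratically. One may prefer to charge for its absolute value, or to charge a battery in proportion to the absolute value of its active power. Such costs violate Assumption \ref{asm:grad}(b), but the proof above covers them.

\begin{cor}
Let Assumptions \ref{asm:meas} and \ref{asm:sets}(a) hold, let each $F_n$ be convex and $F$-Lipschitz on $\reals^m$ with $F > 0$, and let the CC use any subgradient of $F_n$ at $\hat{y}_n$ in \eqref{eqn:cc}. Then \eqref{eqn:new} holds. Moreover, suppose that $\nu \geq 0$, $\rho := \sqrt{\varepsilon^2 + 2D(\varepsilon + \nu)} > 0$, and $\alpha = \rho/F$. Then every admissible $\bz$ with $\limsup_n V_n(\bz)/n \leq \nu$ satisfies
\[
\limsup_{n \to \infty} \frac{r_n(\bz)}{n} \leq F(\varepsilon + \rho).
\]
\end{cor}

\begin{proof}
The proof of \eqref{eqn:new} used three facts about $F_k$: that $\|g_k\| \leq F$, that $F_k(y_k) \leq F_k(\hat{y}_k) + F\varepsilon$, and that $F_k(\hat{y}_k) - F_k(z_k) \leq \langle g_k, \hat{y}_k - z_k \rangle$. All three hold here. By \eqref{eqn:new}, the upper limit is at most $F\varepsilon + \alpha F^2/2 + \rho^2/(2\alpha)$, which equals $F(\varepsilon + \rho)$ for $\alpha = \rho/F$.
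\end{proof}

\section{Conclusion and Future Work} \label{sec:conc}
We derived the regret bound for OGC from a single application of the law of cosines at the measured setpoint. This removes the perturbation analysis of the original proof, and with it the smoothness assumption. It would be interesting to know whether smoothness can be removed in the same way from the primal-dual method of \cite{bds}, where the controller measures the outputs of the system instead of the setpoints.

\end{document}
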